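# Accurate Learning versus Pseudorandom Generators in Constant Parallel Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hirahara and Nanashima characterized polynomial-stretch pseudorandom generators (PPRGs) in $\mathsf{NC}^0$ by the hardness of learning from sparse examples. Their hardness notion is very strong: no learner may gain even a small inverse-polynomial advantage. We ask whether it suffices that no learner is *accurate*. The XOR lemma cannot settle this, because it needs logarithmic locality.

We show that the answer is yes whenever the examples carry random signs. The predicates, the distribution of the variables they read, and the target may all be worst-case. Working with non-uniform circuits, we prove the following.

- If one such problem cannot be properly learned to error $n^{-\epsilon/8}$ from $n^{1+\epsilon}$ samples, then a collection of PPRGs in $\mathsf{NC}^0$ exists.
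- With fixed-parameter tractable (FPT) sample complexity, all these problems are accurately learnable if and only if all of them can be distinguished from randomly labeled data.
- If random constant-depth parity decision trees cannot be predicted with accuracy 99% from $n^{2+\epsilon}$ random examples of constant weight, then a collection of PPRGs in $\mathsf{NC}^0$ exists. The hardness assumption previously proposed for this problem is false.
- If Goldreich's function with $n^{1+\epsilon}$ outputs is one-way for any predicate, then a collection of PPRGs in $\mathsf{NC}^0$ exists. Earlier reductions need a sensitive predicate, or a balanced predicate and more than $n^3$ outputs.

The proof uses the hard problem twice: as a source of biased bits, and as a local computational extractor that removes their bias.

# 1 Introduction

In the classical connection between learning and cryptography, the accuracy demanded of the learner matters little. If no efficient learner reaches accuracy 99%, the XOR of many independent labels is almost perfectly unpredictable, and a pseudorandom generator follows [BFKL94].

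This reasoning fails in constant parallel time. PPRGs in $\mathsf{NC}^0$ underlie cryptography with constant overhead [IKOS08] and indistinguishability obfuscation [JLS21]. Hirahara and Nanashima [HN22] proved that they exist if and only if constant-depth parity decision trees are hard to learn on average from sparse examples with FPT samples. There, "hard" means that advantage $n^{-a}$ is out of reach, for a constant $a>1$. We ask:

> *Can a PPRG in $\mathsf{NC}^0$ be built from a learning problem that is merely hard to learn accurately?*

**Why the question matters for learning.** Natural problems often have trivial weak learners. The concrete candidate of [HN22] is one of them. In the problem $d$-LRPDT, the target is a complete parity decision tree of depth $d$ with independent uniform queries and leaf labels. The learner must predict the label of a fresh example.

**Proposition 1.** *On every example distribution, $d$-LRPDT can be solved with probability at least $1/2+2^{-d-1}$ from one sample.*

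*Proof.* Output the label of the sample. For any fixed queries, two independent examples reach the same leaf with probability at least $2^{-d}$. If they reach different leaves, their labels are independent uniform bits. □

The constructions from $d$-LRPDT in [HN22, Corollaries 3–5] assume that the advantage is inverse-polynomially small, so their hypotheses never hold. A usable assumption about this problem has to allow constant advantage.

**Why it is difficult for cryptography.** Suppose that the labels look like independent bits of mean $1/4$. Any event determined by $r\ge1$ such bits has probability $u/4^r$ with $u\equiv0$ or $1\pmod 3$, whereas $4^r/2\equiv2\pmod3$ (compare [KOW24]). Thus no function of these labels is even unbiased. In $\mathsf{NC}^0$, a nonzero bias is a constant bias. Fresh random bits could remove it, but a PPRG cannot afford one per output.

## 1.1 Our Learning Model

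Fix a constant $k$. A *gate* on $n$ variables is a pair $(P,A)$, where $P\colon\mathbb F_2^k\to\mathbb F_2$ and $A\in\mathbb F_2^{k\times n}$. A *gate distribution* $D=\{D_n\}$ is a family of distributions on gates, samplable by polynomial-size circuits. It is *sparse* if each row of $A$ has $O(1)$ ones. For example, a random output bit of any $\mathsf{NC}^0$ circuit gives a sparse gate distribution.

A *signed sample* for a target $s\in\mathbb F_2^n$ is
$$\big(P,\ A,\ \sigma,\ P(As+\sigma)\big),\qquad (P,A)\leftarrow D_n,\quad \sigma\text{ uniform in }\mathbb F_2^k .$$

**Definition 1** (accurate learning)**.** *$D$ is learnable with $m$ samples and error $\theta$ if there are polynomial-size randomized circuits with the following property. For all large $n$ and every $s$, given $m$ signed samples, they output with probability at least $1-1/n$ a vector $s'$ such that*
$$\Pr_{(P,A)\leftarrow D_n}\big[\exists\sigma:\ P(As'+\sigma)\ne P(As+\sigma)\big]\le\theta .$$

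The learner must be proper and accurate, and it must handle every target. The failure of such learners is therefore a weak assumption.

Little randomness is needed in the signs. Suppose that $D$ is sparse and that, given the gate, each value of $\sigma$ has probability at least a constant $\rho>0$. This covers arbitrary signs that are each flipped with probability 1%. Keeping a sample with probability $\rho/\Pr[\sigma\mid P,A]$ makes the signs uniform and preserves $D$. Hence Theorem 1 below also holds in this smoothed model.

We call $D$ *symmetric* if $P$ is fixed and $A$ is obtained from a fixed matrix by a uniformly random element of some group of column permutations.

## 1.2 Our Results

As in [HN22], generators come in collections with a public random index and are infinitely-often secure. Unlike there, our learners and index samplers are circuits. We call a collection *uniform* if its index is sampled in polynomial time.

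**Theorem 1** (informal)**.** *If some sparse gate distribution is not learnable with $n^{1+\epsilon}$ samples and error $n^{-\epsilon/8}$, then a collection of PPRGs in $\mathsf{NC}^0$ exists.*

No expansion, balance or sensitivity condition is imposed on the gates.

**FPT samples.** Following [HN22], we next require one sample exponent to serve all arities and sparsities. The exponent of the circuit size may depend on the problem.

**Theorem 2** (informal)**.** *All sparse gate distributions are accurately learnable with FPT samples if and only if all of them can be distinguished from randomly labeled data with FPT samples.*

**Parity decision trees.** The next result concerns ordinary examples, without signs. For a distribution $X$ on $\{0,1\}^n$, let $X^+$ be obtained from $X$ by flipping one uniformly random coordinate.

**Theorem 3** (informal)**.** *Suppose that $d$-LRPDT cannot be solved with probability $0.99$ from $n^{2+\epsilon}$ samples, either on uniform examples of some constant weight or on $X^+$ for some sparse $X$. Then a collection of PPRGs in $\mathsf{NC}^0$ exists. In the first case it is uniform.*

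**Goldreich's function.** The construction also applies to random local functions [Gol11], again without signs.

**Theorem 4** (informal)**.** *If, for some predicate and some $\epsilon>0$, a random local function with $n^{1+\epsilon}$ outputs is one-way, then a uniform collection of PPRGs in $\mathsf{NC}^0$ exists.*

Two questions remain open. We do not handle arbitrary sparse examples that have no perturbation at all. We also do not know whether every PPRG in $\mathsf{NC}^0$ yields a hard problem with random signs.

## 1.3 Related Work

Applebaum [App13] first derived local generators with long stretch from the one-wayness of random local functions. To obtain polynomial stretch at constant locality, he assumes a *sensitive* predicate, one of the form $z_1\oplus P'(z_2,\dots,z_k)$. The resulting advantage is inverse-polynomial, and Applebaum and Kachlon [AK19] made it negligible.

Tan and Vasudevan [TV25] removed sensitivity from the search-to-decision reduction, at the cost of a factor of at least $n^2$ in the number of outputs. For an unbalanced predicate, they obtain indistinguishability from *biased* bits, which leaves the obstacle described above. Theorem 4 needs neither balance nor the extra outputs.

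Those reductions rely on a uniformly random hypergraph. Applebaum and Raykov [AR16] treat expanders, assuming one-wayness of a sensitive predicate on all good expanders. Recent attacks show that expansion alone does not guarantee pseudorandomness [BLRS26; HS26]. Theorem 1 needs hardness on a single, arbitrary distribution of hyperedges.

Our model is a sampling version of the semirandom planted constraint satisfaction problems of Guruswami, Hsieh, Kothari, and Manohar [GHKM23], with constraints of Goldreich's type. Their algorithm satisfies a $1-o(1)$ fraction of the constraints when given $\tilde O(n^{k/2})$ of them. By Theorem 1, $n^{1+\epsilon}$ samples suffice in our model for every $k$, unless PPRGs in $\mathsf{NC}^0$ exist.

# 2 Techniques

## 2.1 From Hardness to Two Sources

With random signs, a learner can shift the target by any known vector. Whether a parity $\alpha\cdot As$ is predictable therefore depends on $A$ and $\alpha$, but not on $s$. A slightly predictable parity can be recovered exactly by repetition.

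We grow a subspace of recovered parities. If the process stops before the target is learned, we obtain a distribution of gates and a restricted predicate $Q$ for which every relevant parity is almost unpredictable.

This gives two sources. The labels of $Q$ are computed locally from a short seed, but they may be biased. Discarding the signs gives noisy sparse parities, by a standard projection (see [FPV15]). These are unbiased, but their noise consumes fresh randomness.

## 2.2 From Two Sources to a Generator

We use the first source as the noise of the second. Locally generated noise was used in [AIK08] to obtain linear stretch. Here a direct substitution fails, because the first source has $n^{1+\delta}$ bits and next-bit advantage $n^{-\delta}$, which is too large for a hybrid argument.

We therefore arrange the output in a square. Each *column* has its own parity secret. Each *row* has its own constant number of copies of the first source. The noise bits in a column then come from independent copies. A hard-core argument lets us treat them as containing true independent noise, even given all earlier columns.

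Extracting column by column from parallel copies is an idea of Haitner, Reingold, and Vadhan [HRV10], used for local generators in [App13; AK19]. Their extractors are statistical. Ours is computational, and its security comes from the same learning problem. This is what allows it to remove a constant bias with constant locality and a short seed.

### Organization

Section 3 fixes conventions. Section 4 proves Theorem 1, Section 5 proves Theorem 2, and Section 6 proves Theorems 3 and 4.

# 3 Preliminaries

Circuits may be randomized, and we ignore exponentially small sampling errors. Hidden constants may depend on every constant parameter. For $Q\colon\mathbb F_2^k\to\mathbb F_2$, let $\widehat Q(\alpha)=\mathbb E_z[(-1)^{Q(z)+\alpha\cdot z}]$. We call $\alpha$ *relevant* to $Q$ if $\alpha\neq0$ and $\widehat Q(\alpha)\neq0$. With $\mu=\Pr_z[Q(z)=1]$, we have over the reals
$$Q(z)-\mu=-\tfrac12\sum_{\alpha\text{ relevant}}\widehat Q(\alpha)(-1)^{\alpha\cdot z}.\tag{1}$$

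## 3.1 Sources

A *source* is a pair $(I,y)$ consisting of a public index and a string $y\in\{0,1\}^m$, samplable by circuits of size $\mathsf{poly}(n)$. We use two kinds.

- In a *generator*, $y=G_I(s)$, where $I$ describes a function $G_I$ and $s$ is an independent uniform seed.
- In a *noisy parity source*, $I$ determines vectors $a_1,\dots,a_m\in\mathbb F_2^n$, and $y_i=a_i\cdot s+e_i$. Here $s$ is uniform, $e_i\sim\mathrm{Ber}(\eta)$ for a constant $\eta<1/2$, and $I,s,e_1,\dots,e_m$ are independent.

**Definition 2.** *A source is $(\mu,\gamma)$-unpredictable on an infinite set $\mathcal N$ if, for every polynomial $p$ and all large $n\in\mathcal N$, every $j\in[m]$ and every $\pm1$-valued circuit $C$ of size $p(n)$ satisfy*
$$\big|\mathbb E[C(I,y_{<j})\,(y_j-\mu)]\big|\le\gamma .$$

Replacing the output $0$ by a random sign shows that the bound also holds for $\{-1,0,1\}$-valued circuits. For $\mu=1/2$, it says that $y_j$ cannot be guessed with probability above $1/2+\gamma$.

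## 3.2 Pseudorandom Generators

A generator with seed length $\ell$ is a *collection of PPRGs* if it has $\ell^{1+\Omega(1)}$ outputs and, on some infinite set of lengths, polynomial-size circuits have negligible advantage in distinguishing $(I,y)$ from $(I,\text{uniform})$. For uniform collections we use the following result.

**Theorem 5** ([AK19, Theorem 2.12]; see [HN22, Theorem 7])**.** *Let $a>0$. A uniform collection of generators in $\mathsf{NC}^0$ with polynomial stretch and distinguishing advantage at most $\ell^{-a}$ can be converted into a uniform collection of PPRGs in $\mathsf{NC}^0$.*

# 4 Accurate Learning vs. PPRGs

**Theorem 1.** *Let $\epsilon\in(0,1)$, and let $D$ be a gate distribution that is not learnable with $n^{1+\epsilon}$ samples and error $n^{-\epsilon/8}$.*

1. *There is a collection of PPRGs in which each output bit is a function of $O(1)$ parities of the seed.*
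2. *If $D$ is sparse, the collection is in $\mathsf{NC}^0$.*
3. *If $D$ is sparse, symmetric and polynomial-time samplable, there is a uniform collection of PPRGs in $\mathsf{NC}^0$.*

## 4.1 A Hard Core That Does Not Depend on the Target

**Lemma 1.** *Let $m,1/\gamma,1/\theta\le\mathsf{poly}(n)$ and $t\geq1$. For each large $n$, one of the following holds.*

- *(a) A circuit of size $t\cdot\mathsf{poly}(n)$ learns $D_n$ with $O(m\gamma^{-3}\theta^{-2}\log n)$ samples and error $\theta$.*
- *(b) There are a nonconstant predicate $Q$ and an event $E$ on gates, of probability $\Omega(\theta)$ and decidable in size $\mathsf{poly}(n)$, with the following property. Let $D'$ be the distribution of $A$ conditioned on $E$. Let $s$ be uniform, let $\mathcal S$ consist of $m$ signed samples with predicate $Q$ and matrices from $D'$, and let $A\leftarrow D'$ be fresh. Then every $\alpha$ relevant to $Q$ and every $\pm1$-valued circuit $C$ of size $t$ satisfy*
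$$\big|\mathbb E[C(\mathcal S,A)(-1)^{\alpha\cdot As}]\big|\le\gamma .\tag{2}$$

*If $D$ is symmetric, the same holds with $E$ required to have probability one.*

*Proof.* Assume that (b) fails. We build a learner in rounds. Each round starts with a subspace $K$ of row vectors in $\mathbb F_2^n$ that does not depend on the target. The learner knows $u\cdot s$ for all $u\in K$, and by Gaussian elimination it finds a vector $s'$ with the same values. Initially $K=\{0\}$. Put
$$K_A=\{\alpha\in\mathbb F_2^k:\alpha^{\mathsf T}A\in K\}.$$

Call $(P,A)$ *solved* if every $\alpha$ relevant to $P$ lies in $K_A$. For a solved gate, (1) gives $P(As'+\sigma)=P(As+\sigma)$ for all $\sigma$. If the unsolved gates have probability at most $\theta$, the learner outputs $s'$.

Otherwise, there are a predicate $P_0$ and a subspace $K_0$, missing some vector relevant to $P_0$, such that
$$E=\{P=P_0,\ K_A=K_0\}$$
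has probability $\Omega(\theta)$. This holds because there are only constantly many such pairs.

*Restricting the predicate.* Let $W=K_0^\perp$, and let $\Pi$ be a linear projection of $\mathbb F_2^k$ onto $W$. The Fourier support of $P_0$ is not contained in $K_0$. Hence $P_0$ is nonconstant on some coset $z_0+W$, and we may take $z_0\in\ker\Pi$. Define
$$Q(z)=P_0(z_0+\Pi z).$$
This predicate is nonconstant and invariant under $\ker\Pi$. Any $\alpha$ relevant to $Q$ is therefore orthogonal to $\ker\Pi$. Being nonzero, it is not also orthogonal to $W$, so $\alpha\notin K_0$.

*Simulating samples of $Q$.* Keep a sample $(P,A,\sigma,y)$ if $E$ holds and $As'+\sigma\in z_0+W$. Given any gate in $E$, this has probability $|W|/2^k$. Since $A(s-s')\in W$, a kept sample has $As+\sigma\in z_0+W$, and so $y=Q(As+\sigma)$. Its sign vector is uniform on a coset of $W$. Adding a uniform element of $\ker\Pi$ makes the sign vector uniform and keeps the label correct. Each original sample thus yields an exact sample of $(Q,D')$ with probability $\Omega(\theta)$.

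*Recovering new parities.* Since (b) fails, some $\alpha$ and $C$ violate (2). After negating $C$ if necessary, the function
$$\beta(A)=\mathbb E[C(\mathcal S,A)(-1)^{\alpha\cdot As}\mid A]$$
has mean greater than $\gamma$ under $D'$. Hence $B=\{A\in\operatorname{supp}D':\beta(A)\ge\gamma/2\}$ has $D'$-probability at least $\gamma/2$.

Now fix any target $s$. Choose a uniform $r$, and replace each simulated sample $(A_i,\sigma_i,y_i)$ by $(A_i,\sigma_i+A_ir,y_i)$. These are samples for the uniform target $s+r$. Run $C$ on them with challenge $A$, and multiply its output by $(-1)^{\alpha\cdot Ar}$. The result has expectation exactly $\beta(A)(-1)^{\alpha\cdot As}$.

Let $K'=K+\operatorname{span}\{\alpha^{\mathsf T}A:A\in B\}$. Hardwire at most $n$ matrices of $B$ that generate this extension. Majority votes over $O(\gamma^{-2}\log n)$ independent runs recover all their parities, except with arbitrarily small inverse-polynomial probability. The same runs serve all these matrices. The round uses $O(m\gamma^{-2}\theta^{-1}\log n)$ fresh samples, and the next round starts with $K'$.

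*Termination.* The dimension of $K_A$ increases for every gate in $E$ with $A\in B$, and it decreases for no gate. So $\mathbb E[\dim K_A]$ grows by $\Omega(\gamma\theta)$ in each round. It is at most $k$, so there are $O(1/(\gamma\theta))$ rounds. A union bound over the rounds gives (a).

If $D$ is symmetric, we keep $K$ invariant under the permutation group. Then $K_A$ does not depend on $A$, and $E$ has probability one. Permuting the columns of all its input matrices turns a predictor for one $A\in B$ into an equally good predictor for any other matrix in the support. We may therefore replace $B$ by the whole support, and $K'$ is again invariant. □

**Lemma 2.** *Suppose that $D$ is not learnable with the number of samples and the error in Lemma 1(a). Then there are an infinite set $\mathcal N$, a fixed nonconstant $Q$ with mean $\mu$, a fixed $\alpha$ relevant to $Q$, and distributions $D'$ as in Lemma 1(b), such that the following hold on $\mathcal N$. Here $A_1,\dots,A_m\leftarrow D'$.*

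1. *The generator with index $(A_i,\sigma_i)_{i\le m}$ and outputs $Q(A_is+\sigma_i)$ is $(\mu,2^k\gamma)$-unpredictable.*
2. *The noisy parity source with index $(A_i)_{i\le m}$, vectors $a_i=\alpha^{\mathsf T}A_i$ and noise rate $\eta=(1-|\widehat Q(\alpha)|)/2$ is $(1/2,\gamma)$-unpredictable.*

*Proof.* The least size of a learner is $n^{\omega(1)}$ on some infinite set. On that set, Lemma 1(b) holds for some $t=n^{\omega(1)}$. Pass to an infinite subset on which $Q$ is fixed. The distribution $D'$ can be sampled by rejection.

For item 1, expand $y_j-\mu$ by (1). Each term asks for the correlation of $C(I,y_{<j})(-1)^{\alpha'\cdot\sigma_j}$ with $(-1)^{\alpha'\cdot A_js}$, for some relevant $\alpha'$. The later entries of the index are independent and can be fixed, so (2) applies.

For item 2, put $z_i=A_is+\sigma_i$. The $z_i$ are independent and uniform, even given $s$ and all the matrices. From a sample we can compute
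$$Q(z_i)+\alpha\cdot\sigma_i=a_i\cdot s+\big(Q(z_i)+\alpha\cdot z_i\big).$$
Discard $\sigma_i$, and negate this bit if $\widehat Q(\alpha)<0$. This produces exactly the stated source. The correlation of a predictor with the next noisy bit is $1-2\eta$ times its correlation with the noiseless parity, which (2) bounds. □

## 4.2 Replacing Next Bits by True Randomness

The next lemma is a form of the hard-core lemma [Imp95; Hol05; MT10] for biased bits.

**Lemma 3.** *Let a source be $(\mu,\gamma)$-unpredictable on $\mathcal N$, with $\gamma\le\kappa:=\min(\mu,1-\mu)$. Fix a position $j$, and write $h=(I,y_{<j})$ and $b=y_j$. Let $T$ be a polynomial-size test that takes polynomially many independent copies of $(h,b)$ and an independent auxiliary input.*

*For every constant $a$ and all large $n\in\mathcal N$, the copies can be replaced by independent pairs $(h,b^*)$, not necessarily identically distributed, with the following properties.*

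- *Each $h$ keeps its distribution.*
- *Each copy is marked* spoiled *with probability $\gamma/\kappa$, independently of the other copies.*
- *Given $h$ and that the copy is unspoiled, $b^*\sim\mathrm{Ber}(\mu)$.*
- *The acceptance probability of $T$ decreases by at most $n^{-a}$.*

*Proof.* We replace the copies one at a time. Let $\xi$ be $n^{-a}$ divided by the number of copies. At the current copy, put
$$\varphi_0(h)=\mathbb E[T(h,1,\dots)-T(h,0,\dots)],$$
where the other inputs have their current distributions. By Hoeffding's inequality and a union bound over $h$, an average over $\mathsf{poly}(n,1/\xi)$ fixed choices of the other inputs gives a circuit $\varphi$ with $|\varphi-\varphi_0|\le\xi$ everywhere. Its size bound does not depend on how the earlier replacements were made.

Mark as spoiled the probability mass $\gamma/\kappa$ on which $|\varphi(h)|$ is largest, splitting ties at random. There, let $b^*=1$ if $\varphi(h)>0$ and $b^*=0$ otherwise. Elsewhere, draw $b^*$ from $\mathrm{Ber}(\mu)$.

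Write $\varphi=\int_0^1\varphi_u\,du$, where $\varphi_u=\operatorname{sgn}(\varphi)\cdot\mathbb 1[|\varphi|>u]$. We claim that, for every $u$,
$$\mathbb E[\varphi_u(h)(b-\mu)]\le\mathbb E[\varphi_u(h)(b^*-\mu)].$$
If $\Pr[|\varphi|>u]\le\gamma/\kappa$, the copy is spoiled whenever $\varphi_u\ne0$, and the inequality holds pointwise. Otherwise, $\varphi_u\neq0$ whenever the copy is spoiled. Unspoiled outcomes contribute zero, so the right side is at least $\kappa\cdot\gamma/\kappa=\gamma$. The left side is at most $\gamma$ by unpredictability.

Integrating gives $\mathbb E[\varphi(h)(b-b^*)]\le0$. The replacement therefore lowers the acceptance probability by $\mathbb E[\varphi_0(h)(b-b^*)]\le\xi$. □

## 4.3 Meta-Theorem

**Theorem 6.** *Let $\delta>0$ and $\mu\in(0,1)$ be constants, and let $m=\lceil n^{1+\delta}\rceil$ and $\gamma=\Theta(n^{-\delta})$. Suppose that, on a common infinite set, we have*

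- *a $(\mu,\gamma)$-unpredictable generator $N$ with $n$ seed bits and $m$ outputs, and*
- *a $(1/2,\gamma)$-unpredictable noisy parity source with vectors $a_1,\dots,a_m$.*

*Then there is a collection of PPRGs in which each output is the XOR of $O(1)$ terms. Each term is an output of a copy of $N$, a parity $a_i\cdot s$ of a seed block $s$, or a seed bit.*

*If $N$ is in $\mathsf{NC}^0$, the $a_i$ have weight $O(1)$, and both indices are polynomial-time samplable, then there is a uniform collection of PPRGs in $\mathsf{NC}^0$.*

*Proof.* **Step 1: removing the bias.** Let $\eta$ be the noise rate and $\kappa=\min(\mu,1-\mu)$. Choose constants $J\geq1$ and then $R\ge J$ such that, for large $n$,
$$|1-2\mu|^J\le1-2\eta\qquad\text{and}\qquad m\,2^R(\gamma/\kappa)^{R-J+1}\le\gamma/2 .$$
Take copies $N^{i,l}$ of $N$ for $i\in[m]$ and $l\in[R]$, with independent indices and seeds. Take one index of the parity source and uniform seeds $s_1,\dots,s_m\in\mathbb F_2^n$. Define a generator $Y$ by
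$$Y_{ij}=a_i\cdot s_j+\sum_{l=1}^R N^{i,l}_j\qquad(i,j\in[m]),$$
and read its outputs column by column. It has $\ell=(R+1)mn$ seed bits and $M=m^2=\ell^{1+\Omega(1)}$ outputs.

We claim that $Y$ is $(1/2,2\gamma)$-unpredictable. Suppose that a polynomial-size circuit guesses $Y_{ij}$ with probability above $1/2+2\gamma$. Consider the test that receives the pairs $(h,b)$ at position $j$ of all $mR$ copies. Its auxiliary input consists of the parity index and $s_1,\dots,s_j$. It computes the first $j$ columns and accepts if the guess is correct. Apply Lemma 3 with $n^{-a}\le\gamma/2$.

After the replacement, every row has at least $J$ unspoiled copies, except with probability $\gamma/2$. When this holds, select the first $J$ unspoiled copies in each row. Given all the $h$'s and marks, the XOR $e$ of the selected bits of a row is independent of everything else, and
$$\mathbb E[(-1)^e]=(1-2\mu)^J .$$
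By the choice of $J$, we can write $e=e'+e''$ with $e'\sim\mathrm{Ber}(\eta)$ and $e''$ independent of $e'$.

By averaging, fix the $h$'s, the marks, the unselected bits, all the $e''$, and $s_1,\dots,s_{j-1}$, so that every row has $J$ unspoiled copies and the guess is correct with probability above $1/2+\gamma$. These choices are independent of the parity index, of $s_j$, and of the $e'$.

The earlier columns are now efficiently computable from the parity index. Column $j$ is the noisy parity source with secret $s_j$, shifted by a fixed vector. We have thus guessed its $i$-th bit from the earlier bits with probability above $1/2+\gamma$, a contradiction.

**Step 2: negligible advantage.** This step follows the method of [AK19]. Put $L=\lceil\sqrt M\rceil$ and $\tau=\lceil\log^2n\rceil$. There are vectors $c_1,\dots,c_M\in\mathbb F_2^L$ of weight at most $6$, any $\tau$ of which are linearly independent. To see this, let each be a sum of six random unit vectors. If $u$ of them sum to zero, their $6u$ positions pair up, which has probability at most $(6u/L)^{3u}$. The union bound gives $\sum_{1\le u\le\tau}M^u(6u/L)^{3u}<1$.

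Choose a constant $R'$ with $M^2(4\gamma)^{R'}\le1/n$. Take independent copies $Y^{i,l}$ of $Y$, each viewed as an $M$-bit string, and uniform $r_1,\dots,r_M\in\mathbb F_2^L$. Output
$$Z_{ij}=c_i\cdot r_j+\sum_{l=1}^{R'}Y^{i,l}_j\qquad(i,j\in[M]).$$
There are $M^2$ outputs and $ML+MR'\ell=M^{2-\Omega(1)}$ seed bits. Each output has the required form.

Let $H_j$ be the distribution in which the index and the first $j$ columns are real and the other columns are uniform. Given a polynomial-size test, apply Lemma 3 to column $j$ of $H_j$. Each copy is spoiled with probability $4\gamma$. Call a row *bad* if all its copies are spoiled. The probability of at least $\tau$ bad rows is at most $(M(4\gamma)^{R'})^\tau\le2^{-\tau}$.

If there are fewer bad rows, column $j$ is uniform given the indices and the earlier columns. Indeed, $r_j$ makes the bad rows jointly uniform, and every other row contains a fresh uniform bit. The modified distribution is thus $2^{-\tau}$-close to $H_{j-1}$.

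Applying this to the test and to its negation, and summing over $j$, bounds the advantage against $Z$ by $M(n^{-a}+2^{-\tau})$. Since $a$ is arbitrary, the advantage is negligible.

For the uniform statement, omit the terms $c_i\cdot r_j$. A column has a bad row with probability at most $M(4\gamma)^{R'}$, so the same argument gives advantage at most $2/n$. Now apply Theorem 5. □

*Proof of Theorem 1.* Put $\delta=\epsilon/8$, $m=\lceil n^{1+\delta}\rceil$ and $\gamma=\theta=n^{-\delta}$. Lemma 1(a) uses $O(n^{1+6\delta}\log n)\le n^{1+\epsilon}$ samples. Hence Lemma 2 supplies the two sources for Theorem 6. The rows of the matrices drawn from $D'$ are sparse if $D$ is. In the symmetric case, no conditioning takes place, so both sources are specified by $D$ and the constant-size objects $Q$ and $\alpha$. □

# 5 Accurate vs. Weak Learning with FPT Samples

**Theorem 2.** *The following are equivalent.*

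1. *There is a constant $C$ such that every sparse gate distribution, of any arity, is learnable with $n^C$ samples and error $1/n$.*
2. *There is a constant $C$ such that, for every sparse gate distribution, polynomial-size circuits distinguish $n^C$ signed samples for a uniform target from uniformly labeled examples, with advantage at least $n^{-C}$ for all large $n$.*

*Proof.* Assume item 1. Run the learner and test its hypothesis on one more sample. The test passes with probability $1-o(1)$ on true labels and $1/2$ on uniform labels. This gives item 2.

Assume item 2, and put $m=\lceil n^{C+1}\rceil$, $\gamma=n^{-2C-2}$ and $\theta=1/n$. Lemma 1(a) then uses at most $n^{7C+10}$ samples. Suppose that some sparse $D$ is not learnable with this many samples and error $\theta$. Take $Q,\mu,\alpha,\eta,D'$ from Lemma 2, and choose $J\geq 1$ with $|1-2\mu|^J\le1-2\eta$.

Define a sparse gate distribution on $n'=(J+1)n$ variables. Its matrix is block diagonal, with $J+1$ independent blocks from $D'$. Its predicate is
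$$P^*(z_0,\dots,z_J)=\alpha\cdot z_0+Q(z_1)+\dots+Q(z_J).$$

By the usual hybrid argument over positions, a $(\mu,O(\gamma))$-unpredictable source is $O(m\gamma)$-indistinguishable from independent $\mathrm{Ber}(\mu)$ bits, given its index. In $m$ samples, we may therefore replace each of the $J$ sequences of $Q$-values by such bits.

The labels then equal the noisy parity source of Lemma 2, plus independent noise and the public bits $\alpha\cdot\sigma_0$. So they are $O(m\gamma)=O(n^{-C-1})$-indistinguishable from uniform. For infinitely many $n$, this advantage is below $(n')^{-C}$ and $m\ge(n')^C$. This contradicts item 2. □

# 6 PPRGs from Problems without Signs

## 6.1 Random Parity Decision Trees

**Theorem 3.** *Let $c,d\in\mathbb N$ and $\epsilon\in(0,1)$. Consider either*

1. *the uniform distribution on strings of weight $c$, or*
2. *the distribution $X^+$, for any family $X$ supported on strings of weight at most $c$.*

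*Suppose that no polynomial-size circuit family solves $d$-LRPDT on this distribution, with $n^{2+\epsilon}$ samples and probability $0.99$, for all large $n$. Then a collection of PPRGs in $\mathsf{NC}^0$ exists. In case 1 it is uniform.*

*Proof.* Let $k=2^d-1$. For $v\in[n]$, let $t_v\in\mathbb F_2^k$ record which nodes of the tree query coordinate $v$. Put $s=(t_1,\dots,t_n)$, and define the matrix $A_x$ by $A_xs=\sum_{v:x_v=1}t_v$. The tree computes $g(A_xs)$, where $g$ is one of finitely many predicates determined by the leaf labels. Assume that the desired collection does not exist. We construct a predictor.

We start with case 2. Split each example as $x=w+e_v$, where $e_v$ is a unit vector, by sampling $(w,v)$ from its conditional distribution given $x$. A polynomial-size table suffices for this. Now $w\leftarrow X$ and $v$ is uniform, independently of each other and of the tree. The label is $g(A_ws+t_v)$.

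With probability $1-o(1)$, every $\sigma\in\mathbb F_2^k$ equals $t_{v_\sigma}$ for some coordinate $v_\sigma$. Try all the polynomially many guesses for $g$ and for a set $V=\{v_\sigma\}$ of distinct coordinates indexed by $\mathbb F_2^k$.

For a correct guess, the samples with $v\in V$ are signed samples of the gate distribution $(g,A_w)$. With high probability there are $\Omega(n^{1+\epsilon})$ of them. By Theorem 1 with $\epsilon/2$, we can find $s'$ such that
$$g(A_ws'+\sigma)=g(A_ws+\sigma)\quad\text{for all }\sigma,$$
except for a set of $w$ of probability $o(1)$.

For each guess and its output $s'$, choose $t'_1,\dots,t'_n$ to minimize the empirical error of the hypothesis
$$(w,v)\mapsto g(A_ws'+t'_v).$$
This can be done separately for each $v$. Keep the best hypothesis over all guesses.

There are only $2^{O(n)}$ hypotheses of this form. Hence, with high probability, all their empirical errors are within $o(1)$ of their true errors. A correct guess with $t'_v=t_v$ has error $o(1)$, and so the chosen hypothesis does too. Splitting the challenge in the same way gives a prediction that is correct with probability $1-o(1)$, a contradiction.

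In case 1, let $v$ be a random coordinate with $x_v=1$, and let $w=x+e_v$. For each guess, give the learner the samples in which $v\in V$ and $w$ avoids $V$. In these, $w$ is uniform among the strings of weight $c-1$ outside $V$, independently of $v$. This gate distribution is symmetric and polynomial-time samplable, so Theorem 1(3) applies. Extend $s'$ arbitrarily to the coordinates in $V$. A random $w$ meets $V$ with probability $o(1)$, so the rest of the argument is unchanged. □

## 6.2 Goldreich's Function

For $P\colon\{0,1\}^k\to\{0,1\}$, a random local function maps $s\in\{0,1\}^n$ to the bits $P(s_{S_1}),P(s_{S_2}),\dots$. The tuples $S_i\in[n]^k$ are public, independent and uniform.

**Theorem 4.** *Let $P$ be any predicate and $\epsilon\in(0,1)$. Suppose that every polynomial-size circuit family inverts the random local function with $n^{1+\epsilon}$ outputs with only negligible probability. Then a uniform collection of PPRGs in $\mathsf{NC}^0$ exists.*

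Put $m=\lceil n^{1+\epsilon/8}\rceil$ and $\gamma=n^{-\epsilon/8}$. The next lemma uses random permutations in place of random shifts, as in [App13].

**Lemma 4.** *Consider samples $(S,y)$, where $S$ is a uniform tuple of constant length and $y$ is a fixed randomized function of $s_S$. Let $U$ be a nonempty set of positions. Suppose that, for uniform $s$, a polynomial-size circuit given $m$ samples and a fresh $S$ has correlation above $\gamma$ with $\prod_{u\in U}(-1)^{s_{S_u}}$. Then, from $n^{1+\epsilon}$ samples, a polynomial-size circuit outputs a list that contains $s$ with probability $\Omega(\gamma)$.*

*Proof.* Write $x_v=(-1)^{s_v}$ and fix $u\in U$. In one *run*, take $m$ fresh samples and choose the challenge positions other than $u$ at random. Let $w_v$ be the circuit's answer when $S_u=v$, after all variables have been renamed by one random permutation.

Put $\rho=\frac1n\sum_vw_vx_v$. Then $\mathbb E|\rho|>\gamma$. Hence $\mathbb E[\rho^2\mid s]\ge\gamma^2/4$ for at least a $\gamma/2$ fraction of targets. Fix such a target with $|\sum_vx_v|\le n^{2/3}$, a condition that excludes only a negligible fraction.

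Because of the renaming, there are $c_0,c_1,c_2\in[-1,1]$ such that, for all $v\ne v'$,
$$\mathbb E[w_vw_{v'}]=c_0+c_1(x_v+x_{v'})+c_2x_vx_{v'} .$$
It follows that $\mathbb E[\rho^2]=c_2+O(n^{-1/3})$, and so $c_2\ge\gamma^2/5$. Choose $v'$ with $|c_1+c_2x_{v'}|\ge c_2$. As $v\ne v'$ varies, $\mathbb E[w_vw_{v'}]$ takes two values according to $x_v$, and they differ by at least $2\gamma^2/5$.

With high probability, $O(\gamma^{-4}\log n)$ runs estimate all these expectations to within $\gamma^2/10$. This uses fewer than $n^{1+\epsilon}$ samples. List the strings obtained from every $v'$, every threshold on the estimates, both orientations, and both values of $s_{v'}$. One of them is $s$. □

*Proof of Theorem 4.* The predicate is nonconstant, since the function is one-way. Let $\mu$ be its mean. A list containing $s$ gives a preimage, because each candidate can be checked. By Lemma 4, no nonempty parity of a fresh tuple can be predicted with correlation above $\gamma$. By (1), the random local function with $m$ outputs is $(\mu,2^k\gamma)$-unpredictable.

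For the second source, let $U$ be minimal among the nonempty sets with $\widehat P(U)\neq0$. Let $n$ be even. With probability $\Omega(n^{-1/2})$, the string $s$ has weight exactly $n/2$. In that case the bits of $s_S$ are independent and uniform, and minimality gives
$$\mathbb E\big[(-1)^{P(s_S)}\mid S_U\big]=\widehat P(\emptyset)+\widehat P(U)\prod_{u\in U}(-1)^{s_{S_u}} .$$

Discard the positions outside $U$. With probability $1/2$, replace the $\pm1$ label by an independent sign of mean $-\widehat P(\emptyset)$. Then multiply the label by the sign of $\widehat P(U)$. This yields independent noisy parities of $s$ on uniform $|U|$-tuples, with noise rate $\eta=1/2-|\widehat P(U)|/4$. Adding the corresponding parities of a known uniform $r$ changes the secret to the uniform string $s+r$.

If this noisy parity source were not $(1/2,\gamma)$-unpredictable on the even lengths, Lemma 4 would list $s+r$, and hence $s$. We would then invert the function with probability $\Omega(\gamma n^{-1/2})$ for infinitely many $n$, a contradiction.

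Both hypotheses of Theorem 6 therefore hold on the even lengths. The generator is in $\mathsf{NC}^0$, the parities are sparse, and both indices are polynomial-time samplable. □
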